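\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[margin=2.5cm]{geometry}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Ed}{\mathfrak{E}}
\newcommand{\Lap}{\mathcal{L}}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{\Large\bf A short proof of finite-time and fixed-time consensus for parabolic multi-agent systems on connected detail-balanced graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\hrulefill

\noindent{\bf Abstract}. This paper gives one short proof of the four theorems of Wang, Li and Huang on finite-time consensus (FTC) and fixed-time consensus (FXC) for networks of heat equations. The graph is undirected and connected, or strongly connected and detail-balanced, and the disturbance is bounded and dominated by the switching gain. A single inequality on the graph handles all three terms of the controller, and a single integral gives both terminal times. The proof applies to every solution of the closed loop, for the full range of exponents, and quotes no stability theorem. It also improves the constants and allows disturbances in the directed case. Two examples illustrate the estimates.

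\smallskip
\noindent{\bf Keywords:} Multi-agent systems; finite-time consensus; fixed-time consensus; heat equation; graph Poincar\'e inequality.

\noindent\hrulefill

\section{Introduction}

A basic task for multi-agent systems (MASs) is to reach agreement using only information from neighbors. Olfati-Saber and Murray \cite{OM} related the speed of linear protocols to the algebraic connectivity of the network. Exact agreement in finite time calls for non-Lipschitz feedback, and it is usually derived from the finite-time stability theorem of Bhat and Bernstein \cite{BB} or the fixed-time theorem of Polyakov \cite{Po}. Wang and Xiao \cite{WX} proved FTC for integrators with power-law coupling by combining an inequality for sums of powers with a spectral gap. Parsegov et al.\ \cite{PPS} obtained FXC for integrators, Zhang and Jia \cite{ZJ} treated detail-balanced graphs, and Aldana-L\'opez et al.\ \cite{AL} allowed disturbances.

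Related questions arise for partial differential equations (PDEs). Pilloni et al.\ \cite{Pi} synchronized heat equations through their boundaries. Bungert and Burger \cite{BuB} studied homogeneous gradient flows, for which a Poincar\'e inequality bounds the extinction time. Fenza et al.\ \cite{FLO} stabilized a single disturbed evolution equation in finite or fixed time, and used monotone operators for its solvability. The work closest to ours is that of Wang, Li and Huang \cite{WLH}, who introduced FTC and FXC controllers for the agents
\[
y_{i,t}(x,t)=ky_{i,xx}(x,t)+u_i(x,t)+d_i(x,t),
\]
where $u_i$ is the control and $d_i$ is a bounded disturbance. Their main results \cite[Theorems 3.1 and 3.2]{WLH} give explicit terminal times on undirected connected graphs when the switching gain is large enough. Two further results \cite[Theorems 3.3 and 3.4]{WLH} concern strongly connected detail-balanced graphs without disturbance.

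The only proofs of these theorems that we know are those of \cite{WLH}. They set up an auxiliary PDE for the average state, bound the diffusion by Wirtinger's inequality, estimate Rayleigh quotients for five matrices, and invoke two stability theorems. Our aim is to reach the same conclusions with less. The contributions are the following.

(1) We treat the three terms of the controller as one object. Each is the map $z\mapsto |z|^{2p-2}z$ on an inner product space. The two nonlocal terms act on $L^2(0,L)$, and the sign term acts on $\mathbb{R}$ with $p=\frac12$. Hence one elementary lemma gives the finite-time decay, the fixed-time decay and the rejection of the disturbance.

(2) With this lemma, all four theorems follow from one energy estimate and one separation of variables. The auxiliary PDE, Wirtinger's inequality and the stability theorems are not needed, and directed graphs require no separate argument.

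(3) The conclusions become stronger. On undirected connected graphs, the required gain is divided by $\sqrt2$ and the FTC bound by $2^{1-\alpha}$, where $\alpha\in(0,1)$ is the exponent of the controller. On strongly connected detail-balanced graphs, bounded disturbances are now allowed under a similar gain condition.

The controllers and the Lyapunov function are taken from \cite{WLH}. The estimate behind our lemma goes back to \cite{WX} for scalar states, and the passage from such an inequality to an extinction time is classical; see \cite{BuB}. What we add is the reduction of the whole argument to one lemma and one estimate.

Section 2 contains the lemma and the statement of the problem. Section 3 proves the consensus theorem and recovers the results of \cite{WLH}. Section 4 gives two examples, and Section 5 concludes.

{\it Notations}. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and the norm of $L^2=L^2(0,L)$. The symbols $H^1_0$ and $H^2$ denote the usual Sobolev spaces on $(0,L)$, and $\mathbf{1}=[1,\dots,1]^T$. The subscripts $t$ and $x$ indicate derivatives.

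\section{Preliminaries}

\subsection{Graph theory}

Let $G$ be a graph on $N\ge2$ nodes with adjacency weights $a_{ij}\ge0$ and $a_{ii}=0$. We assume throughout:
\begin{itemize}
\item[(G)] There are $\omega_1,\dots,\omega_N>0$ such that $b_{ij}:=\omega_ia_{ij}$ is symmetric, and the edge set $\Ed=\{\{i,j\}:b_{ij}>0\}$ connects all the nodes.
\end{itemize}
This says that $G$ is strongly connected and detail-balanced. An undirected connected graph satisfies (G) with $\omega=\mathbf 1$. Put $W=\sum_i\omega_i$ and $m=|\Ed|$. The symbol $\sum_{\Ed}$ denotes a sum in which each unordered edge $\{i,j\}$ occurs once. For $p>0$, define
\begin{equation}\label{mu}
\mu_p=\min\Big\{\sum_{\Ed}b_{ij}^{1/p}(\zeta_i-\zeta_j)^2:\ \zeta\in\mathbb{R}^N,\ \sum_i\omega_i\zeta_i=0,\ \sum_i\omega_i\zeta_i^2=1\Big\},
\qquad
\kappa_p=\min\{1,m^{1-p}\}\,\mu_p^{\,p}.
\end{equation}
The minimum is over a compact set that contains no constant vector, so connectedness gives $\mu_p>0$.

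The results of \cite{WLH} are expressed through Laplacians. For a symmetric matrix $M$, the Laplacian $\Lap(M)$ is the symmetric matrix of the quadratic form $\sum_{i<j}M_{ij}(\zeta_i-\zeta_j)^2$. The minimum of this form over Euclidean unit vectors orthogonal to $\omega$ is denoted by $\lambda_\omega(\Lap(M))$. For $\omega=\mathbf 1$ it is the second smallest eigenvalue $\lambda_2(\Lap(M))$. Since $\sum_i\omega_i\zeta_i^2\le(\max_i\omega_i)\sum_i\zeta_i^2$, we have
\begin{equation}\label{ell}
\mu_p\ \ge\ \ell_p:=\frac{\lambda_\omega\big(\Lap((b_{ij}^{1/p}))\big)}{\max_i\omega_i}>0,
\qquad\text{and }\mu_p=\ell_p\text{ if }\omega=\mathbf 1.
\end{equation}

\subsection{A Critical Lemma}

\begin{lemma}\label{lem}
Assume (G). Let $X$ be a real inner product space with norm $|\cdot|$, and let $z_1,\dots,z_N\in X$ satisfy $\sum_i\omega_iz_i=0$. Then, for every $p>0$,
\[
\sum_{\Ed}b_{ij}|z_i-z_j|^{2p}\ \ge\ \kappa_p\Big(\sum_i\omega_i|z_i|^2\Big)^p.
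\]
\end{lemma}

\begin{proof}
Put $q_{ij}=b_{ij}^{1/p}|z_i-z_j|^2$ and $s=\sum_{\Ed}q_{ij}$, so that the left side is $\sum_{\Ed}q_{ij}^p$. Apply \eqref{mu} to each coordinate in an orthonormal basis of the span of the $z_i$, and add. This gives $s\ge\mu_p\sum_i\omega_i|z_i|^2$, and we may suppose $s>0$. If $p\le1$, then $(q_{ij}/s)^p\ge q_{ij}/s$, so $\sum_{\Ed}q_{ij}^p\ge s^p$. If $p>1$, convexity gives $\sum_{\Ed}q_{ij}^p\ge m(s/m)^p$.
\end{proof}

\subsection{Problem Formulation}

As in \cite{WLH}, the agents obey
\begin{equation}\label{sys}
\begin{cases}
y_{i,t}=ky_{i,xx}+u_i+d_i, & 0<x<L,\ t>0,\\
y_i(0,t)=y_i(L,t)=0,\\
y_i(x,0)=y_i^0(x), & i=1,\dots,N,
\end{cases}
\end{equation}
where $k>0$, the functions $y_i^0$ and $d_i$ are continuous, and $|d_i|\le d_{\max}$. With $\xi_{ij}=y_i-y_j$, the controller is
\begin{equation}\label{ctrl}
u_i=-\sum_j a_{ij}f_{ij},\qquad
f_{ij}=\|\xi_{ij}\|^{2\alpha-2}\xi_{ij}+\eta\|\xi_{ij}\|^{2\beta-2}\xi_{ij}+\bar d\,\sign(\xi_{ij}),
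\end{equation}
where $0<\alpha<1<\beta$, $\bar d\ge0$ and $\eta\in\{0,1\}$. The FTC and FXC controllers of \cite{WLH} are the cases $\eta=0$ and $\eta=1$. Their versions without disturbance correspond to $\bar d=d_{\max}=0$.

Formula \eqref{ctrl} needs a convention where $\xi_{ij}$ vanishes. We allow every antisymmetric one.

\begin{definition}\label{sol}
A solution of \eqref{sys}--\eqref{ctrl} is a family of functions $y_i$, continuous on $[0,L]\times(0,\infty)$, with the following properties.
\begin{itemize}
\item[(i)] The map $t\mapsto y_i(\cdot,t)\in L^2$ is continuous on $[0,\infty)$ and starts at $y_i^0$. It is locally absolutely continuous on each interval $(t_n,t_{n+1})$ of some sequence $0=t_0<t_1<\cdots\to\infty$.
\item[(ii)] For almost every $t$, one has $y_i(\cdot,t)\in H^2\cap H^1_0$, and the equations hold in $L^2$ with functions $f_{ij}=-f_{ji}\in L^2$ that are given by \eqref{ctrl} wherever $\xi_{ij}\ne0$.
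\end{itemize}
\end{definition}

Whatever values $f_{ij}$ takes on the zero set of $\xi_{ij}$, we have
\begin{equation}\label{work}
\langle\xi_{ij},f_{ij}\rangle=\|\xi_{ij}\|^{2\alpha}+\eta\|\xi_{ij}\|^{2\beta}+\bar d\int_0^L|\xi_{ij}|\dd x.
\end{equation}

\begin{remark}
Definition \ref{sol} includes the solutions considered in \cite{WLH}, which are classical between switching times. It also includes sliding solutions, for which $\sign(0)$ ranges over $[-1,1]$. These matter because, under the convention $f_{ij}=0$ at $\xi_{ij}=0$, the agents could remain in consensus only if all the $d_i$ coincided.
\end{remark}

\begin{definition}[\cite{WLH}]\label{cons}
A solution achieves FTC at a finite time $t^*$ if $|y_i(x,t)-y_j(x,t)|\to0$ as $t\to t^*$, for all $i,j$ and all $x\in[0,L]$. One speaks of FXC if, in addition, $t^*<T_{\max}$ for a constant $T_{\max}$ that does not depend on the initial data.
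\end{definition}

\subsection{Unique Solvability for $\alpha\ge\frac12$}

Solvability is a separate question from consensus, and nothing in this subsection is used in Section 3. We record a standard argument, of the kind used in \cite{FLO}, which provides solutions for all data when $\alpha\ge\frac12$. For $\alpha<\frac12$ we make no general claim about existence or uniqueness. Set
\[
\psi(\xi)=\frac{\|\xi\|^{2\alpha}}{2\alpha}+\eta\frac{\|\xi\|^{2\beta}}{2\beta}+\bar d\int_0^L|\xi|\dd x .
\]

\begin{proposition}
Assume (G) and $\frac12\le\alpha<1$. Then \eqref{sys}--\eqref{ctrl} has exactly one solution for which each $f_{ij}$ lies in the subdifferential $\partial\psi(\xi_{ij})$.
\end{proposition}

\begin{proof}
The function $\psi$ is even, convex and continuous on $L^2$. Its subgradients are bounded on bounded sets and agree with \eqref{ctrl} wherever $\xi\neq0$. On $\mathcal H=(L^2)^N$, with inner product $\sum_i\omega_i\langle y_i,z_i\rangle$, let
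\[
\Phi(y)=\frac k2\sum_i\omega_i\|y_{i,x}\|^2+\sum_{\Ed}b_{ij}\psi(y_i-y_j)
\]
for $y\in(H_0^1)^N$, and let $\Phi=+\infty$ elsewhere. By the sum and chain rules, $\partial\Phi$ has domain $(H^2\cap H_0^1)^N$, and $\partial\Phi(y)$ consists of the vectors $(-ky_{i,xx}+\sum_ja_{ij}f_{ij})_i$ with $f_{ij}=-f_{ji}\in\partial\psi(\xi_{ij})$. So the closed loop reads $y_t+\partial\Phi(y)\ni d$.

We use the following result of Br\'ezis \cite[Theorems 3.4 and 3.6]{Br}. If $\Phi$ is convex, lower semicontinuous and finite on a dense set, $y^0\in\mathcal H$ and $d\in L^2(0,T;\mathcal H)$, then this inclusion has a unique strong solution $y\in C([0,T];\mathcal H)$ starting at $y^0$, and $\sqrt t\,y_t\in L^2(0,T;\mathcal H)$. Here this applies for every $T$. For $0<\tau<T$, the equation shows that $y_{xx}$ lies in $L^2(\tau,T;\mathcal H)$ along with $y_t$. Hence $y\in C([\tau,T];(H_0^1)^N)$, which gives continuity in $(x,t)$. Uniqueness holds under Definition \ref{sol} as well, because the monotonicity of $\partial\Phi$ makes the distance between two solutions nonincreasing.
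\end{proof}

\section{Main results}

For a solution $y$, put
\[
\hat y=\frac1W\sum_i\omega_iy_i,\qquad \delta_i=y_i-\hat y,\qquad V(t)=\sum_i\omega_i\|\delta_i(\cdot,t)\|^2 .
\]
Define also
\[
g(v)=2\kappa_\alpha v^\alpha+2\eta\kappa_\beta v^\beta,\qquad \Theta(v)=\int_0^v\frac{\mathrm{d}s}{g(s)} .
\]
The integral is finite because $\alpha<1$.

\begin{theorem}\label{main}
Assume (G), $0<\alpha<1<\beta$ and $\bar d\ge d_{\max}\sqrt{W/\mu_{1/2}}$. Then every solution of \eqref{sys}--\eqref{ctrl} satisfies
\[
y_1(x,t)=\dots=y_N(x,t)\qquad\text{for all }x\in[0,L]\text{ and }t\ge t^*:=\Theta(V(0)).
\]
It achieves FTC at $t^*$, and FXC if $\eta=1$, with
\begin{equation}\label{times}
t^*\le\frac{V(0)^{1-\alpha}}{2\kappa_\alpha(1-\alpha)}
\qquad\text{and, if }\eta=1,\qquad
t^*<\frac1{2\kappa_\alpha(1-\alpha)}+\frac1{2\kappa_\beta(\beta-1)} .
\end{equation}
\end{theorem}

\begin{proof}
Take the inner product of the $i$th equation with $\omega_i\delta_i$, and sum over $i$. Since $\sum_i\omega_i\delta_i=0$, terms that do not depend on $i$ contribute nothing. So, for almost every $t$,
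\[
\sum_i\omega_i\langle\delta_i,u_i+d_i\rangle
=\sum_i\omega_i\langle\delta_i,\delta_{i,t}-k\delta_{i,xx}\rangle
=\tfrac12V'+k\sum_i\omega_i\|\delta_{i,x}\|^2\ \ge\ \tfrac12V' .
\]
As $b_{ij}f_{ij}$ is antisymmetric, the two ends of each edge combine to give $\sum_i\omega_i\langle\delta_i,u_i\rangle=-\sum_{\Ed}b_{ij}\langle\xi_{ij},f_{ij}\rangle$. By \eqref{work},
\begin{equation}\label{energy}
\tfrac12V'\le-\sum_{\Ed}b_{ij}\big(\|\xi_{ij}\|^{2\alpha}+\eta\|\xi_{ij}\|^{2\beta}\big)
+\int_0^L\Big(\sum_i\omega_i\delta_id_i-\bar d\sum_{\Ed}b_{ij}|\xi_{ij}|\Big)\dd x .
\end{equation}

We now apply Lemma \ref{lem} to the $\delta_i$, whose differences are the $\xi_{ij}$. The Cauchy--Schwarz inequality, the condition on $\bar d$ and the case $X=\mathbb R$, $p=\frac12$ give, at each $x$,
\[
\sum_i\omega_i\delta_id_i\le d_{\max}\sqrt W\Big(\sum_i\omega_i\delta_i^2\Big)^{1/2}
\le\bar d\,\kappa_{1/2}\Big(\sum_i\omega_i\delta_i^2\Big)^{1/2}
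\le\bar d\sum_{\Ed}b_{ij}|\xi_{ij}| .
\]
Thus the integral in \eqref{energy} is nonpositive. The cases $X=L^2$, $p=\alpha,\beta$ then give $V'\le-g(V)$.

In particular, $V$ is nonincreasing. If $V(t)>0$, then $\tau\mapsto\tau+\Theta(V(\tau))$ is nonincreasing on $[0,t]$, since its derivative is $1+V'/g(V)\le0$. Therefore
\[
t<t+\Theta(V(t))\le\Theta(V(0))=t^* .
\]
Hence $V(t)=0$ for $t\ge t^*$. By continuity, the states then agree at every $x$, and the limit in Definition \ref{cons} is zero. The first bound in \eqref{times} follows from $g(s)\ge2\kappa_\alpha s^\alpha$. For the second, note that $t^*<\int_0^\infty\mathrm{d}s/g(s)$, and keep only the $\alpha$ term of $g$ on $(0,1)$ and only the $\beta$ term on $(1,\infty)$.
\end{proof}

The results of \cite{WLH} now follow by comparing constants.

\begin{corollary}[{\cite[Theorems 3.1 and 3.2]{WLH}}]\label{undirected}
Let $G$ be undirected and connected, and let $0<\alpha<1<\beta$. Put $E=(a_{ij}^2)$, $B=(a_{ij}^{1/\alpha})$, $P=(a_{ij}^{1/\beta})$, $C_1=(2\lambda_2(\Lap(B)))^\alpha$ and $C_2=(2\lambda_2(\Lap(P)))^\beta$. Assume that
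\[
\bar d\ge\frac{2d_{\max}N^{1/2}}{\sqrt2\,\lambda_2^{1/2}(\Lap(E))}.
\]
If $\eta=0$, every solution of \eqref{sys}--\eqref{ctrl} achieves FTC with
\[
t^*\le\frac{1}{C_1(1-\alpha)}\Big[\int_0^L\frac1{2N}\sum_{i,j=1}^N(y_i^0-y_j^0)^2\dd x\Big]^{1-\alpha}.
\]
If $\eta=1$, every solution achieves FXC with
\[
t^*<\frac1{C_1(1-\alpha)}+\frac1{N^{2(1-\beta)}C_2(\beta-1)} .
\]
\end{corollary}

\begin{proof}
Under (G), inequality \eqref{ell} and $2m\le N^2$ give
\begin{equation}\label{compare}
2\kappa_\alpha=2^{1-\alpha}(2\mu_\alpha)^\alpha\ge(2\ell_\alpha)^\alpha,\qquad
2\kappa_\beta=(2m)^{1-\beta}(2\mu_\beta)^\beta\ge N^{2(1-\beta)}(2\ell_\beta)^\beta .
\end{equation}
Take $\omega=\mathbf 1$. Then $W=N$ and $\mu_{1/2}=\lambda_2(\Lap(E))$, so the stated threshold for $\bar d$ is $\sqrt2$ times that of Theorem \ref{main}. Moreover, $(2\ell_\alpha)^\alpha=C_1$, $(2\ell_\beta)^\beta=C_2$ and $\sum_{i,j}\xi_{ij}^2=2N\sum_i\delta_i^2$. Insert \eqref{compare} into \eqref{times}.
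\end{proof}

The case $\bar d=d_{\max}=0$ is \cite[Corollaries 3.1 and 3.2]{WLH}. We turn to directed graphs.

\begin{corollary}[{\cite[Theorems 3.3 and 3.4]{WLH}}]
Let $G$ be strongly connected and detail-balanced with weights $\omega$, let $0<\alpha<1<\beta$, and let $\bar d=d_{\max}=0$. Put $D=((\omega_ia_{ij})^{1/\alpha})$, $Q=((\omega_ia_{ij})^{1/\beta})$ and
\[
C_3=\Big(\frac{2\lambda_\omega(\Lap(D))}{\max_i\omega_i}\Big)^\alpha,\qquad
C_4=\Big(\frac{2\lambda_\omega(\Lap(Q))}{\max_i\omega_i}\Big)^\beta .
\]
Every solution of \eqref{sys}--\eqref{ctrl} achieves FTC if $\eta=0$ and FXC if $\eta=1$, with the respective bounds
\[
t^*\le\frac{V(0)^{1-\alpha}}{C_3(1-\alpha)},\qquad
t^*<\frac1{C_3(1-\alpha)}+\frac1{N^{2(1-\beta)}C_4(\beta-1)} .
\]
\end{corollary}

\begin{proof}
The gain condition of Theorem \ref{main} reads $0\ge0$. Since $C_3=(2\ell_\alpha)^\alpha$ and $C_4=(2\ell_\beta)^\beta$, the bounds follow from \eqref{times} and \eqref{compare}.
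\end{proof}

\begin{remark}
The proof of Theorem \ref{main} uses only two properties of the diffusion: it is linear, and $\langle z,z_{xx}\rangle\le0$. Of the controller it uses only antisymmetry and \eqref{work}. This is why neither the jump of the sign function nor the singularity of \eqref{ctrl} for $\alpha<\frac12$ needs special treatment.
\end{remark}

\section{Illustrative examples}

Both examples are computed in closed form.

\medskip
\noindent\textbf{Example 1}\quad We use the data of \cite[Example 1]{WLH}. The graph is a path on three nodes with unit weights, and $L=2$, $\alpha=0.5$, $\beta=1.1$, $d_{\max}=3$. The initial states are $y_1^0=3\sin\pi x$ and $y_2^0=-y_3^0=2-2\cos\pi x$. Here $m=2$, $\mu_p=1$ for every $p$, and
\[
V(0)=\int_0^2\big(6\sin^2\pi x+8(1-\cos\pi x)^2\big)\dd x=30 .
\]
The resulting estimates are as follows.
\begin{center}
\begin{tabular}{lcc}
\hline
 & \cite{WLH} & Theorem \ref{main}\\
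\hline
Sufficient gain $\bar d$ & $3\sqrt6\approx7.348$ & $3\sqrt3\approx5.196$\\
FTC bound & $7.746$ & $\sqrt{30}\approx5.477$\\
FXC bound & $7.226$ & $1+5\cdot2^{0.1}\approx6.359$\\
\hline
\end{tabular}
\end{center}

\noindent\textbf{Example 2}\quad Let $N=2$, $a_{12}=a_{21}=1$, $\omega=\mathbf 1$ and $\bar d=d_{\max}=0$, so that $\kappa_p=2^p$. For any $0<\alpha<1<\beta$, the functions
\[
y_1=-y_2=\sqrt{v(t)/L}\,\sin(\pi x/L)
\]
form a solution with $V=v$, provided that $v'=-2k\pi^2L^{-2}v-g(v)$ until $v$ reaches zero and $v=0$ afterwards. The agents first agree at time
\[
\int_0^{v(0)}\frac{\mathrm{d}s}{2k\pi^2L^{-2}s+g(s)},
\]
which increases to $\Theta(V(0))$ as $k\downarrow0$. For this network, therefore, the time $t^*$ of Theorem \ref{main} is the best bound that does not depend on $k$.

\section{Conclusions}

We have derived the FTC and FXC theorems of \cite{WLH} from one inequality on the graph and one energy estimate. Under (G) and the gain condition of Theorem \ref{main}, the argument covers every solution of the closed loop, treats undirected and directed graphs together, and gives smaller constants. Detail balance is what allows the two ends of an edge to be combined, so general directed graphs would need a further idea. Solvability for arbitrary data when $\alpha<\frac12$ is not addressed here.

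\end{document}
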